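# The Exact Price of Ignoring Group Information Under Feature Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Under feature noise, the best predictor uses group membership even when the target does not depend on it. Khani and Liang (2020) showed for least squares that this lowers statistical loss discrepancy and creates counterfactual loss discrepancy. We determine how much is at stake in this choice for Bayes-optimal predictors and arbitrary group distributions. Suppose $d$ latent features are predicted under Gaussian noise of variance $\sigma^2$ and there are $m$ groups. We show that the worst-case cost of zero counterfactual loss discrepancy is

$$(1+o(1))\,\sigma^2 d\,\operatorname{erf}\!\Big(\frac{\log m}{2\sqrt d}\Big)\qquad\text{as } m\to\infty,\text{ uniformly in } d,$$

and that it has order $\sigma^2\min\{d,\sqrt d\log m\}$ for every $m\ge2$. Thus noise can open a gap of order $d$ between two groups of comparable size, while group information improves either group by at most order $\sqrt d$. The same quantity is the minimax cost of aggregating $m$ arbitrary estimators of a Gaussian mean. For two log-concave groups the cost is polylogarithmic in $d$, but still unbounded. For other noise distributions, it depends on the zeros of the characteristic function.

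## 1 Introduction

A model can serve one group worse than another although both groups have infinite data, the same true function, and the same measurement noise. Khani and Liang (2020) established this for linear regression. They also found that a designer faces a choice. A model that ignores the group has different average residuals across groups. A model that uses the group treats otherwise identical individuals differently. Using attributes such as race is often forbidden or contested, so it matters what their omission costs.

How large can this cost be? Least squares cannot answer the question, because it sees two moments of each group and uses the group only to move an intercept. A flexible model can use the group to switch between entirely different nonlinear predictors. This is a particular concern for high-dimensional targets, such as images restored from noisy measurements (Jalal et al., 2021).

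We study the following setup. An individual has a group $g\in\{1,\dots,m\}$, latent features $z\in\mathbb R^d$, and a vector target $y=Bz+\alpha$. The predictor sees one of the two observation functions of Khani and Liang:

$$o_{-g}(z,g,u)=[z+u],\qquad o_{+g}(z,g,u)=[z+u,\,g].$$

We place no restriction on the predictor or on the distributions of $z$. For this summary, take $y=z$ and $u\sim\mathcal N(0,I)$, so that reporting the noisy features has loss $d$.

We have two main results. First, a group of mass $w$ loses at most $4\sqrt d\log(e/w)$ when the Bayes-optimal predictor is denied group information (Proposition 1). Second, we find the worst-case cost for the population, with its exact asymptotics for many groups (Proposition 2). Each nat of group information is worth $\sqrt{d/\pi}$ until $\log m$ reaches order $\sqrt d$. The value then saturates at $d$ along the error function.

The second result has a form that involves no population. Any $m$ group-specific predictors can be replaced by one group-blind predictor that serves *every individual* as well as the best of the $m$, up to exactly this cost (Proposition 3). For affine estimators of bounded operator norm, the corresponding aggregation cost is known to be $O(\log m)$. To our knowledge, its order for arbitrary estimators was unknown even for $m=2$.

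Finally, we examine the assumptions. For two log-concave groups, the worst-case cost lies between $\log d$ and $\log^2 d$ up to constants (Proposition 4). For two arbitrary groups, it is $o(d)$ under Laplace noise and has order $d$ under uniform noise (Proposition 5).

## 2 Setup

A *population* consists of group masses $w_j=\mathbb P[g=j]>0$ and distributions $P_j$ of $z$ given $g=j$. The noise $u$ is independent of $(z,g)$, and $x=z+u$. Until Section 6, $u\sim\mathcal N(0,\Sigma_u)$ with $\Sigma_u$ positive definite. We write

$$M=B\Sigma_uB^\top .$$

The naive predictor $Bx+\alpha$ has expected squared error $\operatorname{tr}M$. The *isotropic setting* is $y=z$ and $\Sigma_u=I$. Noise of variance $\sigma^2$ multiplies all worst-case costs in this setting by $\sigma^2$.

For example, $z$ may be a student's mastery of $d$ skills, $x$ her test results, and $y$ the profile used to place her in courses. We work with infinite data. Logarithms are natural, $|\cdot|$ is the Euclidean norm, and $c,C$ are positive absolute constants unless stated otherwise.

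### 2.1 Loss Discrepancy Notions

A predictor using $o_{+g}$ is a list of functions $h_1,\dots,h_m$. A predictor using $o_{-g}$ is a single function $h$, and we call it *group-blind*. The expected loss of an individual $z$ is

$$R(h,z)=\mathbb E_u|h(z+u)-Bz-\alpha|^2 .$$

The following extends the definitions of Khani and Liang to $m$ groups.

**Definition 1 (SLD and CLD).** The statistical and counterfactual loss discrepancies are

$$\mathrm{SLD}=\max_{i,j}\big|\mathbb E[R(h_i,z)\mid g=i]-\mathbb E[R(h_j,z)\mid g=j]\big|,$$

$$\mathrm{CLD}=\max_{i,j}\mathbb E\big|R(h_i,z)-R(h_j,z)\big|.$$

The Bayes-optimal predictions for the two observation functions are

$$\hat y_{-g}=B(x-\mathbb E[u\mid x])+\alpha,\qquad \hat y_{+g}=B(x-\mathbb E[u\mid x,g])+\alpha .$$

These formulas need no moment assumption on $z$.

**Definition 2 (Price of ignoring group information).** The excess loss of group $j$ is

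$$\Delta_j=\mathbb E\big[|y-\hat y_{-g}|^2-|y-\hat y_{+g}|^2\mid g=j\big]=\mathbb E\big[|\hat y_{-g}-\hat y_{+g}|^2\mid g=j\big],$$

and $\Delta=\sum_jw_j\Delta_j$. In the isotropic setting, $\mathrm{Price}(d,m)$ is the supremum of $\Delta$ over populations with at most $m$ groups.

The quantity $\Delta$ is exactly the cost of requiring $\mathrm{CLD}=0$. Every group-blind predictor has $\mathrm{CLD}=0$. Conversely, if $\mathrm{CLD}=0$, then applying $h_1$ to everyone changes no group's loss. Also, no predictor can improve on $\hat y_{-g}$ for group $j$ by more than $\Delta_j$.

## 3 Feature Noise and Group Information

For least squares with two groups, group information is worth little. The error covariance of the group-blind fit is at most $M$. Adding one regressor reduces it by a matrix of rank at most one, so the loss falls by at most $\|M\|_{\rm op}$.

For Bayes-optimal predictors, a bound is known on average over noise levels. Let $\Delta(\sigma)$ be the excess loss when $y=z$ and $\Sigma_u=\sigma^2I$. The I–MMSE relation (Guo et al., 2005; Verdú, 2010) gives

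$$\int_0^\infty\frac{\Delta(\sigma)}{\sigma^2}\,\frac{d\sigma^2}{\sigma^2}\le 2\log m. \tag{1}$$

Both facts suggest that the price does not depend on the dimension. We will see that it does.

### 3.1 An Identity for the Excess Loss

Let $\pi_j(x)=\mathbb P[g=j\mid x]$, and define

$$L=-\log\pi_g(x),\qquad Q=|Bu|^2-\operatorname{tr}M .$$

Here $L$ is the log loss of guessing an individual's group from her noisy features. The variable $Q$ measures how unusually large her noise was.

**Lemma 1.** *For every population,*

$$\Delta_j=\mathbb E[LQ\mid g=j]+\frac1{w_j}\mathbb E[\pi_j(x)Q],\qquad\qquad \Delta=\mathbb E[LQ].$$

Group information is therefore valuable only when the group is easy to guess under small noise and hard to guess under large noise. In the isotropic setting $L$ is at most about $\log m$, while $Q$ has standard deviation $\sqrt{2d}$. This is the source of the square root. See Appendix A for the proof.

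## 4 The Price for Bayes-Optimal Predictors

Table 1 summarizes the results. We consider in turn a single group, the population, and a single individual.

| Predictor | Groups | Noise | Worst-case excess loss |
|---|---|---|---|
| Least squares | two, finite variance | Gaussian | at most $1$ |
| Bayes | two, Gaussian | Gaussian | $\Theta(1)$ |
| Bayes | two, log-concave | Gaussian | $\Omega(\log d)$ and $O(\log^2d)$ |
| Bayes | two, arbitrary | Gaussian | $\Theta(\sqrt d)$ |
| Bayes | $m\to\infty$, arbitrary | Gaussian | $(1+o(1))\,d\operatorname{erf}\big(\frac{\log m}{2\sqrt d}\big)$ |
| Bayes | two, arbitrary | uniform | $\Theta(d)$ |

*Table 1: The cost of ignoring group information when $y=z$ and the noise coordinates are independent with unit variance.*

### 4.1 Effect on Each Group

**Proposition 1.** *Let $t_j=\log(1/w_j)$. For every population and every group $j$,*

$$\big|\mathbb E[y-\hat y_{-g}\mid g=j]\big|\le\sqrt{2\|M\|_{\rm op}\,t_j},\qquad \Delta_j\le4\|M\|_F\,(1+t_j).$$

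*Consequently, the SLDs of the two Bayes-optimal predictors differ by at most $4\|M\|_F(1+\max_jt_j)$.*

See Appendix A for the proof.

The SLD itself can be arbitrarily close to $\operatorname{tr}M$: take one group to be a point mass and the other a very wide Gaussian. So noise creates discrepancy on the scale of the trace of $M$, while group information changes it on the scale of the Frobenius norm. For a scalar target these scales coincide. In the isotropic setting they are $d$ and $\sqrt d$.

### 4.2 Effect on the Population

Can the square root be attained? Give each group a sparse random cloud of latent values in a very large cube. A predictor that knows the group essentially recovers $z$ when $|u|^2/2$ is below a threshold, and loses about $d$ otherwise. A group-blind predictor faces $m$ times as many candidates, which lowers the threshold by about $\log m$. Since $|u|^2/2$ has standard deviation $\sqrt{d/2}$, the chance of falling between the two thresholds can be as large as $\operatorname{erf}(\log m/(2\sqrt d))$.

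The next proposition makes this precise and shows that no population is asymptotically worse.

**Proposition 2.**

*(a) For all $d\ge1$ and $m\ge2$,*

$$\mathrm{Price}(d,m)\le\min\Big\{d,\ \ \sqrt{\tfrac d\pi}\log m+2\sqrt d,\ \ d\operatorname{erf}\Big(\frac{\log m}{2\sqrt d}\Big)+C\sqrt d\log(2d)\Big\}.$$

*(b) As $m\to\infty$, uniformly in $d\ge1$,*

$$\mathrm{Price}(d,m)=(1+o(1))\,d\operatorname{erf}\Big(\frac{\log m}{2\sqrt d}\Big).$$

*(c) For fixed $m\ge2$, $\liminf_{d\to\infty}\mathrm{Price}(d,m)/\sqrt d\ge(\log m)/\sqrt\pi$. For all $d\ge1$ and $m\ge2$,*

$$c\min\{d,\sqrt d\log m\}\le\mathrm{Price}(d,m)\le C\min\{d,\sqrt d\log m\}.$$

See Appendix B for the proof.

By part (b), a label of slightly more than $\sqrt d$ bits can take the Bayes loss from $(1-o(1))d$ to $o(d)$. A label of $o(\sqrt d)$ bits never changes it by more than $o(d)$.

The proposition also shows that the bound on $\Delta_j$ in Proposition 1 is sharp in two senses.

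- The construction uses groups of equal mass. For large $d$ and $\log m\le\sqrt d$, some group of mass $1/m$ therefore has $\Delta_j\ge c\sqrt d\log m$. Merging the other groups into one majority leaves $\Delta_j$ unchanged.
- Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of a general $M$. After whitening the noise, place a two-group population in the $r$ directions with the largest weight in the loss. Part (c) gives $\Delta\ge c\lambda_r\sqrt r$, and $\max_r\lambda_r\sqrt r\ge\|M\|_F/\sqrt{1+\log d}$.

### 4.3 Effect on Each Individual

A small average cost could hide a large cost for some individuals. This can always be avoided.

**Proposition 3.** *In the isotropic setting, for any measurable predictors $h_1,\dots,h_m$ there is a group-blind predictor $h$ such that*

$$R(h,z)\le\min_jR(h_j,z)+\mathrm{Price}(d,m)\qquad\text{for every }z\in\mathbb R^d .$$

*The statement is false if $\mathrm{Price}(d,m)$ is replaced by any smaller number.*

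The predictors need not be Bayes-optimal or even continuous. In statistical terms, $\mathrm{Price}(d,m)$ is the minimax cost of aggregating $m$ arbitrary estimators of a Gaussian mean, when one observation is used both to evaluate them and to combine them. See Appendix C for the proof.

## 5 Log-Concave Groups

The worst populations are highly multimodal. We now consider two groups with log-concave densities, in the isotropic setting. Let $h_j(x)=\mathbb E[z\mid x,g=j]$, and put

$$G=h_2-h_1,\qquad S(x)=|h_2(x)-x|^2-|h_1(x)-x|^2+2\operatorname{div}G(x).$$

The quantity $S$ is Stein's (1981) unbiased estimate of the difference between the two losses. Define the group-blind predictor

$$h=\begin{cases}h_1&\text{if }S>|G|^2/4,\\ h_2&\text{if }S<-|G|^2/4,\\ (h_1+h_2)/2&\text{otherwise.}\end{cases}\tag{2}$$

**Proposition 4.** *If $P_1$ and $P_2$ have log-concave densities, then for every $z$,*

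$$R(h,z)\le\min\{R(h_1,z),R(h_2,z)\}+C\log^2(2d).$$

*In particular, $\Delta\le C\log^2(2d)$. If both groups are Gaussian, the remainder is at most $C$. On the other hand, for all large $d$ there are two log-concave groups of equal mass with $\Delta\ge c\log d$.*

For these groups, zero CLD is nearly free for every individual. The rule (2) is explicit and does not need the group masses. See Appendix D for the proof.

## 6 General Noise

Khani and Liang allow any mean-zero noise, and their formulas depend on it only through its covariance. For Bayes-optimal predictors, its shape matters.

Let $y=z$, and let the coordinates of $u$ be independent with a density $\nu$ of mean zero and finite variance. Write $\hat\nu(\xi)=\int e^{-i\xi s}\nu(s)\,ds$, and define $\mathrm{Price}_\nu$ as before.

**Proposition 5.**

*(a) If $\nu$ is positive everywhere and $\hat\nu$ has no real zero, then $\mathrm{Price}_\nu(d,m)=o(d)$ for each fixed $m$.*

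*(b) If $\hat\nu(\xi)=0$ for some real $\xi$, then $\mathrm{Price}_\nu(d,2)\ge|\hat\nu'(\xi)|^2d/8$ for every $d$.*

Part (a) covers Laplace and logistic noise. Part (b) gives a price of order $d$ for uniform noise. See Appendix E for the proof.

## 7 Related Work and Discussion

The model, the two observation functions, and the comparison of SLD with CLD are due to Khani and Liang (2020). Counterfactual fairness was introduced by Kusner et al. (2017). Dwork et al. (2018) and Lipton et al. (2018) show that withholding the group can hurt accuracy. Wang et al. (2021) bound the benefit of group-specific classifiers in terms of differences between the groups. Our bounds under Gaussian noise hold however different the groups are.

**Estimation in Gaussian noise.** The quantity $\Delta$ is the gap in the concavity of the minimum mean-square error as a function of the prior (Guo et al., 2011). Equation (1) controls its average over noise levels, and Proposition 2 gives its largest value at one level. Dytso et al. (2016) study the related question of how abruptly this error can change with the noise level in finite dimension.

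Our lower bound borrows from coding theory. Random constellations without a power constraint were studied by Poltyrev (1994), Ingber et al. (2013), and Anantharam and Baccelli (2015). The sudden drop in estimation error for random codes appears in Merhav et al. (2010).

**Aggregation.** A remainder of order $\log m$ is known for projections (Leung and Barron, 2006) and for broad classes of affine estimators (Dalalyan and Salmon, 2012; Bellec, 2018). Arbitrary estimators can be aggregated by splitting the observation into two noisier copies (Nemirovski, 2000), but the benchmark is then their risk at a higher noise level. Baraud et al. (2014) avoid splitting and obtain a leading constant larger than one.

The closest result we know is by Bellec and Zhang (2021). They prove oracle inequalities for Lipschitz estimators and show that selection by Stein's risk estimate can lose order $\sqrt d$. That lower bound concerns one selection rule. Ours holds for every procedure, and our upper bound assumes no regularity.

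The use of convexity in (2) follows Audibert (2007) and Bellec (2018). Iterating the Poincaré inequality, as we do in Appendix D, is a standard device in higher-order concentration (Bobkov et al., 2019).

**What the bounds do not say.** Our bounds are additive. A cost of order $\sqrt d$ can be important when the Bayes loss is itself far below $d$. For a scalar target, group information can remove a constant fraction of the loss. We also assume that the groups share the true function and the noise distribution. When they do not, group information has uses that we do not measure.

## 8 Conclusion and Future Work

We determined the worst-case cost of zero counterfactual loss discrepancy under isotropic Gaussian feature noise. For a fixed number of groups it has order $\sqrt d$, and no individual needs to pay more. A discrepancy of order $d$ between groups of comparable size therefore cannot be repaired with group information, except by making one group worse off.

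Three questions remain open. For two groups, we only know that the asymptotic constant in front of $\sqrt d$ lies between $0.39$ and $2.40$. For log-concave groups, our bounds differ by a factor of $\log d$. Finally, Proposition 3 is an existence result, and an efficient construction would be useful.

## A Lemma 1 and Proposition 1

Throughout the appendices, $p_j$ is the density of $x$ in group $j$, $p=\sum_jw_jp_j$, and $\mathbb E_j=\mathbb E[\,\cdot\mid g=j]$. We write

$$b_j(x)=\mathbb E[u\mid x,g=j],\qquad b(x)=\mathbb E[u\mid x].$$

For two groups and $y=z$, under any noise,

$$\Delta=\mathbb E\big[\pi_1\pi_2\,|b_1-b_2|^2\big].\tag{3}$$

We use Gaussian integration by parts in the following form. If $u\sim\mathcal N(0,I)$, and the function $F$ and vector field $v$ are locally Lipschitz, then

$$\mathbb E[v\cdot\nabla F]=\mathbb E[F\,(u\cdot v-\operatorname{div}v)],\tag{4}$$

provided both integrands and $|Fv|$ are integrable. We apply (4) conditionally on $(z,g)$. In each use, integrability follows from Cauchy–Schwarz, because $F$, $\nabla F$, $v$ and $u\cdot v-\operatorname{div}v$ are square integrable.

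**Tails of $L$.** For $s\ge0$,

$$\mathbb P[L>t_j+s\mid g=j]=\frac1{w_j}\mathbb E\big[\pi_j\mathbf 1\{\pi_j<w_je^{-s}\}\big]\le e^{-s},$$

$$\mathbb P[L>\log m+s]=\sum_j\mathbb E\big[\pi_j\mathbf 1\{\pi_j<e^{-s}/m\}\big]\le e^{-s}.$$

Whenever $L\ge0$ and $\mathbb P[L>t+s]\le e^{-s}$ for all $s\ge 0$, we have $\mathbb E(L-t)_+^2\le2$. Writing $L=\min\{L,t\}+(L-t)_+$ gives, for any square-integrable $X$,

$$\mathbb E[LX]\le t\,\mathbb EX_++\sqrt{2\,\mathbb EX^2}.\tag{5}$$

**Proof of Lemma 1.** Replace $(z,u,B)$ by $(\Sigma_u^{-1/2}z,\Sigma_u^{-1/2}u,B\Sigma_u^{1/2})$. This leaves $M$, $L$, $Q$ and $\Delta_j$ unchanged and makes $u$ standard. Let $A=B^\top B$. For $v=Au$, we have $u\cdot v-\operatorname{div}v=Q$.

Differentiating the Gaussian convolution gives Tweedie's formulas $b_j=-\nabla\log p_j$ and $b=-\nabla\log p$. Hence $L_j=-\log\pi_j$ satisfies $\nabla L_j=b_j-b$, and

$$\Delta_j=\mathbb E_j[b_j^\top A\nabla L_j]-\mathbb E_j[b^\top A\nabla L_j].$$

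The first term equals $\mathbb E_j[u^\top A\nabla L_j]$, which is $\mathbb E_j[LQ]$ by (4). For the second term, use $\pi_j\nabla L_j=-\nabla\pi_j$:

$$-\mathbb E_j[b^\top A\nabla L_j]=\frac1{w_j}\mathbb E[b^\top A\nabla\pi_j]=\frac1{w_j}\mathbb E[u^\top A\nabla\pi_j]=\frac1{w_j}\mathbb E[\pi_jQ].$$

This proves the first identity. The second follows by averaging over $j$, since $\sum_j\pi_j=1$ and $\mathbb EQ=0$. ∎

**Proof of Proposition 1.** The variable $\pi_j/w_j$ is nonnegative, has mean one, and is at most $e^{t_j}$. Jensen's inequality therefore gives, for $s>0$,

$$\frac1{w_j}\mathbb E[\pi_jX]\le\frac{t_j+\log\mathbb Ee^{sX}}{s}.\tag{6}$$

The mean residual of group $j$ is $\mathbb E_j[B(b-u)]=\mathbb E[\pi_jBu]/w_j$. For a unit vector $e$, the variable $e^\top Bu$ is centered Gaussian with variance at most $\|M\|_{\rm op}$. Optimizing (6) over $s$ proves the first bound.

Next, $\mathbb EQ^2=2\|M\|_F^2$ and $\mathbb EQ_+=\frac12\mathbb E|Q|\le\|M\|_F/\sqrt2$. By (5),

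$$\mathbb E_j[LQ]\le\|M\|_F\,(t_j/\sqrt2+2).$$

For $0<2s\|M\|_{\rm op}<1$, we have $\log\mathbb Ee^{sQ}\le s^2\|M\|_F^2/(1-2s\|M\|_{\rm op})$ (Laurent and Massart, 2000). Optimizing (6) gives

$$\frac1{w_j}\mathbb E[\pi_jQ]\le2\|M\|_F\sqrt{t_j}+2\|M\|_{\rm op}\,t_j .$$

Add the two bounds, and use $2\sqrt{t_j}\le1+t_j$ and $\|M\|_{\rm op}\le\|M\|_F$. This bounds $\Delta_j$. The claim about SLD follows because each group's loss changes by $\Delta_j\ge0$. ∎

## B Proposition 2

Let $t=\log m$, $k=d/2$ and $V=|u|^2/2$, so that $Q=2(V-k)$. The variable $V$ has the Gamma$(k)$ density $f$. Let $V_*$ have the Gamma$(k+1)$ density $f_*$. Then

$$2vf(v)=d\,f_*(v),\qquad 2(v-k)f(v)=-d\,f_*'(v).\tag{7}$$

### B.1 Upper bounds

The predictor $h(x)=x$ shows that $\Delta\le d$.

By (7) and Stirling's bound, $\mathbb EQ_+=d\,f_*(k)\le d/\sqrt{2\pi k}=\sqrt{d/\pi}$. Lemma 1 and (5) then give the second bound in (a).

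For the third bound we may assume $d\ge3$, by enlarging $C$. We split $\mathbb E[LQ]$ according to whether $V$ lies in a central window.

**The window.** The density $f_*$ increases strictly from zero on $(0,k)$ and decreases strictly to zero afterwards. Choose $\eta>0$ so that the interval $J=\{f_*\ge\eta\}$ has length $t$. By (7), $\mathbb E[Q_+\mathbf 1\{V\notin J\}]=d\eta$. So (5) gives

$$\mathbb E[LQ\,\mathbf 1\{V\notin J\}]\le d\eta t+2\sqrt d.\tag{8}$$

Define

$$\psi=(1-\eta/f_*)_+,\qquad \epsilon=d^{-1/2},\qquad \omega(u)=\epsilon+\psi(V).$$

The function $\omega$ is Lipschitz with values in $[\epsilon,1+\epsilon]$. On $J$ we have $\psi'(v)=(1-\psi(v))(k/v-1)$, and $\psi$ vanishes off $J$. Therefore

$$u\cdot\nabla\omega=-(1-\psi)\,Q\,\mathbf 1\{V\in J\},\qquad|\nabla\omega|^2\le\frac{2(V-k)^2}{V},\tag{9}$$

and

$$D:=u\cdot(\omega u)-\operatorname{div}(\omega u)=(\epsilon+\mathbf 1\{V\in J\})\,Q .$$

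Since $\mathbb E[LQ]=\Delta\ge0$,

$$\Delta\le(1+\epsilon)\mathbb E[LQ]=\mathbb E[LD]+\mathbb E[LQ\,\mathbf 1\{V\notin J\}].\tag{10}$$

**Changing the noise.** Let $\tilde{\mathbb P}$ be the probability measure with density proportional to $\omega(u)$ with respect to $\mathbb P$. Under $\tilde{\mathbb P}$, the noise is still independent of $(z,g)$. Its density is positive and Lipschitz, with logarithmic gradient $-\chi(u)$, where

$$\chi=u-\nabla\omega/\omega .$$

Let $\tilde L=-\log\tilde\pi_g(x)$ be the log loss in this model. Bayes' rule gives $\tilde\pi_j=\pi_j\,\mathbb E[\omega\mid x,g=j]/\mathbb E[\omega\mid x]$. Hence $|L-\tilde L|\le\log(1+1/\epsilon)$, and

$$\mathbb E[LD]\le\mathbb E[\tilde LD]+2\sqrt{2d}\,\log(1+\sqrt d).\tag{11}$$

Differentiating the convolutions gives, almost everywhere,

$$\nabla\tilde L=\tilde{\mathbb E}[\chi\mid x,g]-\tilde{\mathbb E}[\chi\mid x].$$

This is an orthogonal projection of $\chi$ in $L^2(\tilde{\mathbb P})$, so $\mathbb E[\omega|\nabla\tilde L|^2]\le\mathbb E[\omega|\chi|^2]$. By (4),

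$$\begin{aligned}\mathbb E[\tilde LD]=\mathbb E[\omega\,u\cdot\nabla\tilde L]&\le\tfrac12\mathbb E[\omega|u|^2]+\tfrac12\mathbb E[\omega|\chi|^2]\\&=\mathbb E[\omega|u|^2]-\mathbb E[u\cdot\nabla\omega]+\mathbb E\frac{|\nabla\omega|^2}{2\omega}.\end{aligned}$$

We bound the three terms on the last line.

- By (7), the first equals $\sqrt d+d\int(f_*-\eta)_+=\sqrt d+d\,\mathbb P[V_*\in J]-d\eta t$.
- By (9), the second is at most $\mathbb E|Q|\le\sqrt{2d}$ in absolute value.
- Since $\mathbb E[2(V-k)^2/V]=2k/(k-1)\le6$, the third is at most $3\sqrt d$.

Combine these with (8), (10) and (11). The terms $d\eta t$ cancel, leaving

$$\Delta\le d\,\mathbb P[V_*\in J]+C\sqrt d\log(2d).$$

Finally, $2V_*$ is chi-squared with $d+2$ degrees of freedom, and $J$ has length $t$. The Berry–Esseen theorem gives $\mathbb P[V_*\in J]\le\operatorname{erf}(t/(2\sqrt d))+C/\sqrt d$. This proves (a).

### B.2 Random populations

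Let $\{v_i\}$ be a Poisson process of intensity $\lambda$ in $\mathbb R^d$. Put

$$V_i=|v_i|^2/2,\qquad W_\lambda=\sum_ie^{-V_i},\qquad T_\lambda=-\log W_\lambda .$$

Let $\zeta$ be a standard logistic variable, with $V_*$, $\zeta$ and the process independent. Define

$$\mathcal E(\lambda)=d\,\mathbb P[V_*+\zeta>T_\lambda].$$

**Lemma 2.** *For every $\lambda>0$, $\mathrm{Price}(d,m)\ge\mathcal E(m\lambda)-\mathcal E(\lambda)$.*

*Proof.* Draw $n$ independent uniform points $z_1,\dots,z_n$ from a cube $K$, and let $z$ be uniform on these points. Keep $d$ fixed and let the cube grow with $n/\operatorname{vol}K\to\lambda$. We show that the Bayes loss, averaged over the points, converges to $\mathcal E(\lambda)$.

The Bayes loss is $\mathbb E|u-b|^2=d-\mathbb E[u\cdot b]$. By symmetry we may take $z=z_1$. With $v_i=x-z_i$ and $V_i=|v_i|^2/2$,

$$b=\frac{ue^{-V}+\sum_{i\ge2}v_ie^{-V_i}}{e^{-V}+\sum_{i\ge2}e^{-V_i}}.$$

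Given $(x,u)$, the $v_i$ with $i\ge2$ are independent and uniform on $x-K$. This set contains any fixed ball with probability tending to one. Let $\Phi(v)=(1,v)e^{-|v|^2/2}$, which is integrable. The conditional characteristic function of $\sum_{i\ge2}\Phi(v_i)$ is

$$\Big(1+\frac1{\operatorname{vol}K}\int_{x-K}(e^{i\theta\cdot\Phi}-1)\Big)^{n-1}\longrightarrow\exp\Big(\lambda\int_{\mathbb R^d}(e^{i\theta\cdot\Phi}-1)\Big)$$

in probability. So, jointly with $u$, the two sums converge in law to the same sums over an independent Poisson process. Since $\mathbb E(u\cdot b)^2\le\mathbb E|u|^4$, the expectation of $u\cdot b$ converges too.

Reflecting the Poisson process through the origin preserves its law and the denominator, and changes the sign of $\sum v_ie^{-V_i}$. That sum therefore contributes zero. The limiting loss is

$$d-\mathbb E\frac{2V}{1+e^{V-T_\lambda}}=d-d\,\mathbb E\frac1{1+e^{V_*-T_\lambda}}=\mathcal E(\lambda),$$

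where the first equality uses (7).

Now give each of $m$ equally likely groups its own $n$ points. The average loss with group information tends to $\mathcal E(\lambda)$. The pooled population is uniform on $mn$ points, so the average group-blind loss tends to $\mathcal E(m\lambda)$. Some realization of the points has $\Delta$ at least its average. ∎

**Lemma 3.** *If $d\to\infty$ with $m\ge2$ and $t=O(\sqrt d)$, then*

$$\mathrm{Price}(d,m)\ge(1-o(1))\,d\operatorname{erf}\Big(\frac t{2\sqrt d}\Big).$$

*Proof.* Scaling the Poisson process by $m^{-1/d}$ multiplies its intensity by $m$ and each $V_i$ by $a=e^{-t/k}<1$. Under this coupling,

$$W_{m\lambda}=\sum_ie^{-aV_i}\ge\max\{W_\lambda,W_\lambda^a\}.$$

Writing $T=T_\lambda$, we have $T_{m\lambda}\le\min\{T,aT\}$. Lemma 2 gives

$$\mathrm{Price}(d,m)\ge d\,\mathbb P[aT-\zeta<V_*\le T-\zeta].\tag{12}$$

Let $v_0=k+t/2$. Choose $\lambda$ so that the expected number of points with $V_i\le v$ is $(v/v_0)^k$. Since $T\le\min_iV_i$,

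$$\mathbb P[T>v_0+\log d]\le\exp\Big(-\Big(1+\frac{\log d}{v_0}\Big)^k\Big)\to0.$$

In the other direction, Stirling's formula and $\log(1+s)\ge s-s^2/2$ give

$$\mathbb EW_\lambda=\Gamma(k+1)\,v_0^{-k}\le C\sqrt k\,e^{-v_0+t^2/(8k)}=O(\sqrt d)\,e^{-v_0}.$$

By Markov's inequality, $\mathbb P[T<v_0-\log d]\to0$.

Thus $|T-v_0|\le\log d$ and $|\zeta|\le\log d$ with probability tending to one. On this event, the interval in (12) has length $(1-a)T=(1+o(1))t$ and midpoint $k+o(\sqrt k)$.

Stirling's formula also shows that $\sqrt k\,f_*(k+s\sqrt k)$ converges to the standard normal density, uniformly for bounded $s$. The probability in (12) is therefore at least

$$(1-o(1))\,\mathbb P\Big[|\mathcal N(0,1)|\le\frac t{2\sqrt k}\Big]=(1-o(1))\operatorname{erf}\Big(\frac t{2\sqrt d}\Big).\qquad∎$$

### B.3 Proof of (b) and (c)

For (b), take any sequence of pairs $(d,m)$ with $m\to\infty$. It suffices to treat subsequences on which $t/\sqrt d\to\kappa\in[0,\infty]$ and $d$ is either constant or tends to infinity.

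*Case $\kappa<\infty$.* Then $d\to\infty$, and Lemma 3 gives the lower bound. If $\kappa>0$, the third bound in (a) matches it. If $\kappa=0$, the second bound matches it, because $d\operatorname{erf}(t/(2\sqrt d))\sim t\sqrt{d/\pi}$ and $t\to\infty$.

*Case $\kappa=\infty$.* We must show that $\mathrm{Price}(d,m)/d\to1$. Suppose $d\to\infty$. The price is nondecreasing in $m$, so Lemma 3 with $\lfloor e^{s\sqrt d}\rfloor$ groups gives a lower limit of at least $\operatorname{erf}(s/2)$ for every $s>0$. If $d$ is constant, use Lemma 2 with $\lambda=m^{-1/2}$. Then $W_\lambda\to0$ and $W_{m\lambda}\to\infty$ in probability, so $\mathcal E(\lambda)\to0$ and $\mathcal E(m\lambda)\to d$.

For (c), the first claim is Lemma 3 with $m$ fixed, and the upper bound follows from (a). Part (b) gives the lower bound for all $m$ above an absolute constant. For each of the finitely many remaining $m$, Lemma 3 covers all large $d$. In the finitely many cases left, two distinct point masses show that the price is positive. ∎

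## C Proposition 3

Write $\Pi=\mathrm{Price}(d,m)$ and $r(z)=\min_jR(h_j,z)$. Points with $r(z)=\infty$ impose no constraint, so we discard them and assume that some point $z_0$ remains.

**Finitely many individuals.** Fix a finite set $Z$ and $\epsilon>0$. Given a probability vector $q$ on $Z$, assign each $z$ to a group $j$ that minimizes $R(h_j,z)$. In this population, the Bayes loss with group information is at most $\sum_zq_zr(z)$. The group-blind Bayes predictor $h_q$ is bounded, and by Definition 2,

$$\sum_zq_z\big(R(h_q,z)-r(z)\big)\le\Pi.\tag{13}$$

Consider the vectors in $\mathbb R^Z$ that dominate $(R(h,z)-r(z))_{z\in Z}$ coordinatewise for some bounded $h$. They form a convex set, since $R$ is convex in $h$. If this set contained no vector with all coordinates below $\Pi+\epsilon$, a separating hyperplane would give a probability vector $q$ violating (13). So some bounded $h$ satisfies $R(h,z)\le r(z)+\Pi+\epsilon$ on $Z$.

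**All individuals.** Let $H$ be the Hilbert space of $\mathbb R^d$-valued functions that are square integrable under $\mathcal N(z_0,I)$. The sets

$$\mathcal C(z,\epsilon)=\{h\in H:R(h,z)\le r(z)+\Pi+\epsilon\}$$

are convex. They are closed by Fatou's lemma, since all the measures $\mathcal N(z,I)$ have the same null sets. Hence they are weakly closed.

The set $\mathcal C(z_0,1)$ is bounded, so it is weakly compact. We have just shown that every finite intersection of these sets is nonempty. Therefore the whole family has a common element, which is the required predictor.

**Optimality.** Suppose the statement holds with a remainder $\Pi'$. Apply it to the group-specific Bayes predictors of any population, and average over $(z,g)$. This gives $\Delta\le\Pi'$, so $\Pi\le\Pi'$. ∎

## D Proposition 4

**Step 1: derivatives of the Bayes predictors.** We show that for every $r\ge1$ and every $x$,

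$$\|\nabla^rh_j(x)\|_F^2\le d\,(r!)^2,\tag{14}$$

where the left side is the sum of the squares of all entries of the derivative tensor.

The posterior $\mu(dz)\propto e^{x\cdot z-|z|^2/2}P_j(dz)$ is 1-strongly log-concave. It therefore satisfies the Poincaré inequality $\operatorname{Var}_\mu F\le\mathbb E_\mu|\nabla F|^2$ (Brascamp and Lieb, 1976).

Let $E_\theta(z)=e^{\theta\cdot z}/\mathbb E_\mu e^{\theta\cdot z}$, so that $h_j(x+\theta)=\mathbb E_\mu[zE_\theta]$. For a symmetric $r$-tensor $T$, define the Appell polynomial

$$F_T=\big\langle T,\nabla_\theta^rE_\theta|_{\theta=0}\big\rangle .$$

Since $\mathbb E_\mu E_\theta=1$, we have $\mathbb E_\mu F_T=0$ for $r\ge1$. Since $\partial_{z_i}E_\theta=\theta_iE_\theta$, we have $\partial_{z_i}F_T=rF_{T(e_i,\cdot)}$. The Poincaré inequality and induction from $r=0$ give

$$\mathbb E_\mu F_T^2\le r^2\sum_i\mathbb E_\mu F_{T(e_i,\cdot)}^2\le(r!)^2\|T\|_F^2 .$$

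For each coordinate $l$, it follows that

$$\langle T,\nabla^rh_{j,l}(x)\rangle=\operatorname{Cov}_\mu(z_l,F_T)\le r!\,\|T\|_F .$$

This proves (14). Also, $\nabla h_j=\operatorname{Cov}_\mu(z)$ lies between $0$ and $I$, so $G$ is 1-Lipschitz.

**Step 2: $G$ is nearly a polynomial of low degree.** Fix $z$, and take expectations over $u$. Expand $G(z+u)$ in Hermite polynomials of $u$, and let $\gamma_n$ be the squared $L^2$ norm of the part of degree $n$. Put $a^2=\mathbb E|G|^2=\sum_n\gamma_n$. By (14),

$$\sum_nn(n-1)\cdots(n-r+1)\,\gamma_n=\mathbb E\|\nabla^rG\|_F^2\le4d\,(r!)^2 .$$

Take $r=1+\lceil\log(4d)\rceil$ and $N=4r^2$. For $n>N$ we have $(n-1)\cdots(n-r+1)\ge(3r^2)^{r-1}$. Since $r!\le r^{r-1}$,

$$\sum_{n>N}n\gamma_n\le\frac{4d}{3^{r-1}}\le1.$$

Hence

$$\mathbb E\|\nabla G\|_F^2=\sum_nn\gamma_n\le Na^2+1.\tag{15}$$

If both groups are Gaussian, then $G$ is affine and (15) holds with $N=1$.

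**Step 3: the loss of the rule (2).** Let $\delta=u\cdot G-\operatorname{div}G$. For Lipschitz $G$, the second-order Stein formula states that $\mathbb E\delta^2=\mathbb E|G|^2+\mathbb E\operatorname{tr}[(\nabla G)^2]$ (Stein, 1981; Bellec and Zhang, 2021). By (15),

$$\mathbb E\delta^2\le(N+1)a^2+1 .$$

Write $\ell_j=|h_j(x)-z|^2$. Expanding the squares gives $\ell_2-\ell_1=S+2\delta$.

When (2) outputs $h_1$ or $h_2$, its loss exceeds $\min\{\ell_1,\ell_2\}$ by at most $(2|\delta|-|G|^2/4)_+$. When it outputs the midpoint, the excess is

$$\tfrac12|S+2\delta|-\tfrac14|G|^2\le|\delta|-\tfrac18|G|^2 .$$

In every case, the excess is at most

$$X=\big(2|\delta|-|G|^2/4\big)_+\le\min\{2|\delta|,\ 4\delta^2/|G|^2\}.$$

If $a<2$, then $\mathbb EX\le2\sqrt{4N+5}$.

Suppose $a\ge2$. The Gaussian Poincaré inequality gives $\operatorname{Var}|G|\le1$, so $\mathbb E|G|\ge\sqrt3a/2$. By Chebyshev's inequality, $\mathbb P[|G|<a/2]\le9/a^2$. Splitting on this event,

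$$\mathbb EX\le\frac{16\,\mathbb E\delta^2}{a^2}+\frac{6\sqrt{\mathbb E\delta^2}}{a}\le16(N+2)+6\sqrt{N+2}.$$

Thus $R(h,z)\le\min_jR(h_j,z)+CN$. Averaging over the population bounds $\Delta$.

**Step 4: the lower bound.** Let $P_1=\mathcal N(0,I)$. Let $P_2$ have independent coordinates with density $\varphi(s)(1+\eta\sin\xi s)$, where $\varphi$ is the standard normal density, $\xi\ge1$ and $\eta=1/(2\xi^2)$. The second derivative of its logarithm is at most $-1+\eta\xi^2/(1-\eta)\le0$, so $P_2$ is log-concave.

In group 1, the law of $z_i$ given $x_i$ is $\mathcal N(x_i/2,1/2)$. Therefore

$$F(x):=\log\frac{p_2(x)}{p_1(x)}=\sum_i\log\big(1+\epsilon\sin(\xi x_i/2)\big),\qquad\epsilon=\eta e^{-\xi^2/4}.$$

For large $d$, choose $\xi$ so that $\epsilon=d^{-1/2}$. Then $\xi^2\sim2\log d$.

In group 1, $F=\epsilon\sum_i\sin(\xi x_i/2)+O(1)$, and the first term has mean zero and variance at most one. With equal group masses, it follows that $\pi_1\pi_2\ge c$ with probability at least $1/2$. Also, with probability tending to one,

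$$|b_1-b_2|^2=|\nabla F|^2\ge\frac{\xi^2}{16d}\sum_i\cos^2(\xi x_i/2)\ge\frac{\xi^2}{64}.$$

By (3), $\Delta\ge c\log d$. ∎

## E Proposition 5

Let $\tau(s)=s\nu(s)$, which is integrable.

**Proof of (a).** We first show that shifting one random feature barely changes the posterior $\pi=(\pi_1,\dots,\pi_m)$. Fix $s\in\mathbb R$. Let $I$ be an independent uniform coordinate, and let $x'=x+se_I$.

The likelihood ratio of $u+se_I$ with respect to $u$ is $d^{-1}\sum_i\nu(u_i-s)/\nu(u_i)$. By the law of large numbers it tends to one in $L^1$. So the total variation distance between $(g,x')$ and $(g,x)$ is at most some $\eta_d(s)\to0$ that does not depend on the population.

Let $\mathbf 1_g\in\mathbb R^m$ be the indicator vector of the group. Since $\mathbb E[\mathbf 1_g\mid x,I]=\pi(x)$,

$$\mathbb E|\pi(x)-\pi(x')|^2=\mathbb E|\mathbf 1_g-\pi(x')|^2-\mathbb E|\mathbf 1_g-\pi(x)|^2\le2\eta_d(s).\tag{16}$$

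Wiener's (1932) theorem states that the translates of $\nu$ span a dense subspace of $L^1(\mathbb R)$ when $\hat\nu$ has no real zero. Given $\epsilon>0$, choose a finite sum with $\|\tau-\sum_lc_l\,\nu(\cdot-s_l)\|_1\le\epsilon$. Convolving with $P_j$ gives

$$\int\Big|b_{j,i}(x)p_j(x)-\sum_lc_l\,p_j(x-s_le_i)\Big|\,dx\le\epsilon,$$

and the same holds for $b_i$ and $p$. Hence

$$\begin{aligned}\mathbb E|b_{g,i}(x)-b_i(x)|&\le2\epsilon+\sum_l|c_l|\;\mathbb E\Big|\frac{p_g(x-s_le_i)}{p_g(x)}-\frac{p(x-s_le_i)}{p(x)}\Big|\\&=2\epsilon+\sum_l|c_l|\;\mathbb E\|\pi(x)-\pi(x+s_le_i)\|_1 .\end{aligned}$$

Average over $i$, apply (16), and let $d\to\infty$ and then $\epsilon\to0$. This gives $\mathbb E|b_{g,I}-b_I|\to0$, uniformly over populations.

The squares $(b_{g,i}-b_i)^2$ are bounded by $2\mathbb E[u_i^2\mid x,g]+2\mathbb E[u_i^2\mid x]$. They are therefore uniformly integrable over all $d$, $i$ and populations. Thus $\Delta/d=\mathbb E(b_{g,I}-b_I)^2\to0$ uniformly. ∎

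**Proof of (b).** Let $\rho$ be the $\mathcal N(0,a^2)$ density. Take two groups of equal mass with independent coordinates, of densities $\rho(s)$ and $\rho(s)(1+\sin\xi s)$. Fix $d$ and let $a\to\infty$.

For any $\kappa\in L^1$ and real $\theta$, dominated convergence gives

$$\big\|(\rho e^{i\theta\,\cdot})*\kappa-\hat\kappa(\theta)\,\rho e^{i\theta\,\cdot}\big\|_1\le\int|\kappa(s)|\,\|\rho(\cdot-s)-\rho\|_1\,ds\to0 .$$

We apply this with $\theta\in\{0,\xi\}$.

Taking $\kappa=\nu$ shows that, in both groups, each observed coordinate has density $\rho+o(1)$ in $L^1$. So $\pi_1\to1/2$ in probability.

Taking $\kappa=\tau$ shows that, for each coordinate $l$,

$$b_{2,l}-b_{1,l}-\operatorname{Im}\big(\hat\tau(\xi)e^{i\xi x_l}\big)\to0\quad\text{in probability}.$$

The phase $\xi x_l$ becomes uniform modulo $2\pi$, and $|\hat\tau(\xi)|=|\hat\nu'(\xi)|$. By (3) and Fatou's lemma,

$$\liminf_{a\to\infty}\Delta\ge\frac14\cdot d\cdot\frac{|\hat\nu'(\xi)|^2}2 .\qquad∎$$
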